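\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ball}{\mathbb B}
\newcommand{\ee}{\mathrm e}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\delta}
\newcommand{\ox}{\overline x}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\reli}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Id}{\operatorname{Id}}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
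\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Gaussian Convergence Rates and the\\ Douglas--Rachford Method for Two Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine, uniformly in the dimension, how many projections a deterministic method needs to solve a two-set convex feasibility problem under Slater's condition. For condition number $\kappa$ and relative accuracy $\ve$, the answer is of exact order $\min\{\kappa\sqrt{\ln(1/\ve)},\kappa^2\}$. Thus the optimal error decays like a Gaussian function of the number of steps. We prove that the unmodified Douglas--Rachford method is optimal, up to a power of $\ln\ln(1/\ve)$, for all $\ve\ge\exp(-\kappa^2)$. The bound for this method extends to convex sets whose relative interiors meet.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
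Primary 65K10, 90C60; Secondary 47H09, 49M27, 90C25.}

%=====================================================================
\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\text{$A$ and $B$ are closed convex subsets of a Euclidean space $X$.}}
\end{equation}
We consider the problem
\begin{equation}\label{e:feas}
\text{find } x\in A\cap B
\end{equation}
when the sets are available through their projectors $P_A$ and $P_B$. A standard tool for it is the \emph{Douglas--Rachford method (DR)} \cite{DR56,LM79}. In terms of the reflectors $R_A:=2P_A-\Id$ and $R_B:=2P_B-\Id$, it reads
\begin{equation}
x_{n+1}=Tx_n,\qquad T:=\tfrac12(\Id+R_BR_A).
\end{equation}

Extending work of Hesse and Luke \cite{HL13}, Phan \cite[Theorem~4.14]{Phan} proved that every DR sequence converges $R$-linearly when $\reli A\cap\reli B\ne\varnothing$; see also \cite{BNP15}. He gave a formula for a rate and, in \cite[Example~5.1]{Phan}, suggested that the actual rate could be smaller. For two subspaces the actual rate is the cosine of the Friedrichs angle \cite{BBNPW14}. Phan's example is of a different kind, since its two sets have a common interior point. This leads to two questions. How fast is DR on such problems, and how fast can any method be?

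To make the questions quantitative, we write Slater's condition in the form
\begin{equation}\label{e:S}
z\in A,\qquad \ball_r(z)\subseteq B,\qquad \|x_0-z\|\le\kappa r,
\end{equation}
where $r>0$, and we call $\kappa$ a \emph{condition number}. We count the steps that reduce the initial error by the factor $\ve=\ee^{-L}$. Three types of bounds are available. Analyses of DR based on error bounds, such as \cite{PVZ21}, lead to $O(\kappa^2L)$ steps. Accelerated or averaged methods with restarts \cite{AHLL23,NNG19} lead to $O(\kappa L)$ steps. Methods of perceptron type that know $r$ find an exact solution in $O(\kappa^2)$ steps \cite{Pol01,BWWX15}. In addition, DR itself terminates finitely in some affine-polyhedral and epigraphical cases \cite{Spi85,BDNP16}.

We show that the correct order is $\kappa\sqrt L$, until this quantity reaches $\kappa^2$. The results are the following.
\begin{enumerate}[label=(R\arabic*)]
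\item\label{R1} Under \eqref{e:S}, DR needs $O\big(L+\kappa\sqrt L\,(\ln L)^5\big)$ steps. If the relative interiors of $A$ and $B$ meet, and $\sigma$ is the sine of the Friedrichs angle between their affine hulls, then DR needs
\[
O\Big(\frac{L}{\sigma^2}+\frac{\kappa}{\sigma}\sqrt L\,(\ln L)^5\Big)
\]
steps, with $\kappa$ defined by relative balls (see Theorem~\ref{t:m1}).

\item\label{R2} For $n\le\kappa^2/32$, every deterministic method that uses $n$ projections onto $B$ has relative error at least $2^{-1/2}\exp(-32n^2/\kappa^2)$ on some problem satisfying \eqref{e:S} (see Theorem~\ref{t:m2}).

\item\label{R3} For $8\kappa\le n\le\kappa^2$, an explicit method that uses $2n$ projections onto each set has relative error at most $\exp(-n^2/(80\kappa^2))$ on every such problem (see Theorem~\ref{t:m3}). Hence the complexity of \eqref{e:feas} under \eqref{e:S} is of exact order
\[
\min\big\{\kappa\sqrt{\ln(1/\ve)},\ \kappa^2\big\}
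\]
(see Corollary~\ref{c:m4}).
\end{enumerate}

We add some comments on these statements.
\begin{enumerate}
\item All constants are absolute. The sets need not be smooth, strictly convex or polyhedral.

\item For $L\le\kappa^2$, \ref{R1} and \ref{R2} show that DR is optimal among all deterministic projection methods up to the factor $(\ln\ln(1/\ve))^5$. It achieves this with no momentum, averaging, restart or parameter. We do not know whether the factor can be removed for DR.

\item By \ref{R3}, the accelerated linear rate $\exp(-cn/\kappa)$ is not optimal under Slater's condition. The method in \ref{R3} uses neither $r$ nor $\kappa$.

\item The proof of \ref{R1} shows that the slow phases of a DR sequence, suitably averaged, are almost orthogonal to each other. Each of them also has a definite component along the direction of the Slater point, so a Bessel-type inequality limits their number. Testing normal vectors against positive combinations of iterates is an idea from the finite convergence proofs in \cite{Spi85} and \cite[Lemma~3.6]{BDNP16}.

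\item The proof of \ref{R2} applies the resisting oracle technique of Nemirovski and Yudin \cite{NY83} to a new family of polyhedra. The method in \ref{R3} uses Nesterov's extrapolation \cite{Nes83}, with a rescaling of the velocity that can be seen as a partial restart (cf.~\cite{OC15}). Its analysis follows the pattern of Novikoff's perceptron argument \cite{Nov62}.
\end{enumerate}

Section~\ref{s:pre} collects definitions and basic estimates. In Section~\ref{s:slow} we count the slow phases of a DR sequence. The three main results are proved in Section~\ref{s:M}, and Section~\ref{s:rem} discusses their scope.

\medskip
\noindent{\bf Notation:} We use \cite{BC11} as a general reference. The closed ball with center $z$ and radius $r$ is $\ball_r(z)$. For a set $\Omega$, we write $d_\Omega$, $\aff\Omega$ and $\reli\Omega$ for the distance function, the affine hull and the relative interior. Matrices carry the spectral norm. The letter $C$ stands for an absolute positive constant that may change from line to line.

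%=====================================================================
\section{Preliminary results}\label{s:pre}

\subsection{Qualification conditions and projection methods}

Besides \eqref{e:S}, we use its relative version
\begin{equation}\label{e:Srel}
z\in A\cap B,\quad \ball_r(z)\cap\aff A\subseteq A,\quad
\ball_r(z)\cap\aff B\subseteq B,\quad \|x_0-z\|\le\kappa r.
\end{equation}
Condition \eqref{e:Srel} holds for some $z$, $r>0$ and $\kappa$ exactly when $\reli A\cap\reli B\neq\varnothing$. Condition \eqref{e:S} also implies $\reli A\cap\reli B\ne\varnothing$. In both cases we put
\[
R:=\kappa r,\qquad U:=\aff A-z,\qquad V:=\aff B-z,
\]
and we let $\sigma:=\sqrt{1-c_F^2}\in(0,1]$, where
\[
c_F:=\max\menge{\scal uv}{u\in U\cap(U\cap V)^\perp,\ v\in V\cap(U\cap V)^\perp,\ \|u\|\le1,\ \|v\|\le1}
\]
is the cosine of the Friedrichs angle. Under \eqref{e:S} we have $V=X$, and so $\sigma=1$.

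\begin{definition}[projection method, complexity]
A \emph{projection method} is a deterministic procedure that is given $X$, $x_0$, $r$ and $\kappa$, evaluates $P_A$ and $P_B$ at adaptively chosen points of $X$, and returns a point $y\in X$. No other restriction is placed on the points or on the computation. The \emph{complexity} $N(\kappa,\ve)$ is the least $n\geq1$ for which some projection method, with at most $n$ evaluations of each projector, guarantees
\[
d_{A\cap B}(y)\le\ve\, d_{A\cap B}(x_0)
\]
for all problems satisfying \eqref{e:S} for some $z$, in all dimensions.
\end{definition}

The operator $T$ is nonexpansive and fixes every point of $A\cap B$. Therefore
\begin{equation}\label{e:fejer}
\forall y\in A\cap B,\ \forall n\in\NN:\quad\|x_{n+1}-y\|\le\|x_n-y\|.
\end{equation}

\begin{fact}\label{f:phan}{\rm(\cite[Theorems~3.3 and~4.14]{Phan})}
Let $\reli A\cap\reli B\ne\varnothing$. Then every DR sequence $(x_n)$ converges $R$-linearly to a point $\ox$ with $P_A\ox\in A\cap B$. The projections $y_n$ of $x_n$ onto $\aff(A\cup B)$ form a DR sequence, $x_n-y_n$ does not depend on $n$, and $y_n\to P_A\ox$.
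\end{fact}

The next two facts are well known. We recall the short proofs in order to fix the constants.

\begin{fact}\label{f:eb}
Assume \eqref{e:S}. If $p\in A$ and $q\in B$, then $d_{A\cap B}(p)\le\|p-z\|\,\|p-q\|/r$.
\end{fact}
\begin{proof}
We may assume $s:=\|p-q\|>0$. The point
\[
\frac{rp+sz}{r+s}=\frac{r}{r+s}\,q+\frac{s}{r+s}\Big(z+\frac rs(p-q)\Big)
\]
lies in $A\cap B$, at distance $s\|p-z\|/(r+s)$ from $p$.
\end{proof}

\begin{fact}\label{f:perc}{\rm(cf.~\cite{Pol01,BWWX15})}
For every $\ve\ge0$, we have $N(\kappa,\ve)\le\kappa^2+1$.
\end{fact}
\begin{proof}
Start from $p=P_Ax_0$. While $p\notin B$, let $\nu$ be the unit vector in the direction of $p-P_Bp$ and replace $p$ by $P_A(p-r\nu)$. Since $z+r\nu\in B$, we have $\scal\nu{p-z}\ge r$. So each replacement lowers $\|p-z\|^2$ by at least $r^2$.
\end{proof}

\subsection{Basic estimates for DR sequences}\label{ss:basic}

With a DR sequence we associate
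\[
a_k:=P_Ax_k,\quad u_k:=x_k-a_k,\quad b_k:=P_B(a_k-u_k),\quad v_k:=a_k-u_k-b_k,
\]
and $w_k:=x_k-x_{k+1}$. Then $u_k$ is normal to $A$ at $a_k$, $v_k$ is normal to $B$ at $b_k$, and
\begin{equation}\label{e:rel}
x_k=a_k+u_k,\qquad x_{k+1}=b_k+u_k=a_k-v_k,\qquad w_k=a_k-b_k=u_k+v_k.
\end{equation}

Suppose that \eqref{e:S} or \eqref{e:Srel} holds. By Fact~\ref{f:phan}, projecting $x_0$ onto $\aff(A\cup B)$ leaves the errors $\|x_n-\ox\|$ unchanged, and it does not increase $\|x_0-z\|$. After this reduction and a translation, we may assume that
\begin{equation}\label{e:norm}
\text{\eqref{e:S} or \eqref{e:Srel} holds,}\qquad x_0\in\aff(A\cup B),\qquad x_n\to0\in A\cap B.
\end{equation}
We assume \eqref{e:norm} in the rest of this subsection and in Section~\ref{s:slow}. All vectors in \eqref{e:rel} then lie in $U+V$. Define
\[
\dd_k:=\|x_k\|,\qquad
\gamma_k:=\scal{u_k}{a_k}+\scal{v_k}{b_k},\qquad
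g_k:=\scal{u_k}{a_k-z}+\scal{v_k}{b_k-z}.
\]

\begin{lemma}\label{l:basic}
For all $k\in\NN$, $a\in A$ and $b\in B$, the following hold.
\begin{enumerate}
\item\label{l:b1} $\scal{u_k}a\le\scal{u_k}{a_k}$ and $\scal{v_k}b\le\scal{v_k}{b_k}$. Both right-hand sides are nonnegative, and $g_k\ge0$.
\item\label{l:b2} $\dd_k^2-\dd_{k+1}^2=\|w_k\|^2+2\gamma_k$ and $g_k=\gamma_k-\scal{w_k}z$.
\item\label{l:b3} $\|v_k\|^2\le\|a_k\|^2+\|u_k\|^2\le\dd_k^2$, \ $\|z\|\le R$, and $\dd_0\le2R$.
\item\label{l:b4} $\sigma\|v_k\|\le\|w_k\|+g_k/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:b1}: This follows from normality and from $0,z\in A\cap B$.

\ref{l:b2}: By \eqref{e:rel}, $\gamma_k=\scal{u_k}{x_{k+1}+v_k}+\scal{v_k}{x_{k+1}-u_k}=\scal{w_k}{x_{k+1}}$. Now expand $\|x_{k+1}+w_k\|^2$. The second identity follows from $w_k=u_k+v_k$.

\ref{l:b3}: By \ref{l:b1},
\[
\|v_k\|^2\le\|b_k+v_k\|^2=\|a_k-u_k\|^2\le\|a_k\|^2+\|u_k\|^2\le\|a_k+u_k\|^2.
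\]
The other two bounds follow from \eqref{e:fejer} with $y=z$.

\ref{l:b4}: Under \eqref{e:S}, taking $b\in\ball_r(z)$ in \ref{l:b1} gives $r\|v_k\|\le g_k$. Under \eqref{e:Srel}, the same argument gives $r(\|P_Uu_k\|+\|P_Vv_k\|)\le g_k$. Write $v_k=p+q$ with $p\in U\cap(U\cap V)^\perp$ and $q\in V$. Since $|\scal pq|\le c_F\|p\|\,\|q\|$, we have $\|v_k\|\ge\sigma\max\{\|p\|,\|q\|\}$. The identity $\|v_k\|^2=\scal{P_Uv_k}p+\scal{P_Vv_k}q$ now yields
\[
\sigma\|v_k\|\le\|P_Uv_k\|+\|P_Vv_k\|\le\|w_k\|+\|P_Uu_k\|+\|P_Vv_k\|.\qedhere
\]
\end{proof}

The next lemma says that the error cannot stay large for long unless the normal vectors are large as well.

\begin{lemma}\label{l:mass}
For every $n\in\NN$, we have $\sum_{k>n}\dd_k^2\le6\,\dd_n\sum_{k\ge n}\|v_k\|$.
\end{lemma}
\begin{proof}
All series below converge absolutely by Fact~\ref{f:phan}. Lemma~\ref{l:basic}\ref{l:b1} and \eqref{e:rel} give
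\[
\scal{w_k}{a_j}-\scal{v_k}{w_j}=\scal{u_k}{a_j}+\scal{v_k}{b_j}\le\gamma_k.
\]
Sum over $k>j$. Since $\sum_{k>j}w_k=x_{j+1}$, \ $\sum_{k>j}\gamma_k\le\frac12\dd_{j+1}^2$ and $a_j=x_{j+1}+v_j$, we get
\[
\tfrac12\dd_{j+1}^2\le\sum_{k>j}\scal{v_k}{w_j}-\scal{v_j}{x_{j+1}}.
\]
Summing over $j\ge n$ gives $\frac12\sum_{k>n}\dd_k^2\le\sum_{k\ge n}\scal{v_k}{x_n-x_k-x_{k+1}}$. The claim follows because $(\dd_k)$ is nonincreasing.
\end{proof}

\subsection{Almost obtuse families}

For a finite family $F=(F_i)_{i\in I}$ in a Euclidean space, let $\op F$ be the norm of the linear map $\RR^I\ni c\mapsto\sum_ic_iF_i$. For every vector $y$ and every second family $F'$, we have
\begin{equation}\label{e:op}
\op F^2\le\sum_i\|F_i\|^2,\quad
\sum_i\scal{F_i}y^2\le\op F^2\|y\|^2,\quad
\big\|(\scal{F_i}{F'_l})_{i,l}\big\|\le\op F\op{F'}.
\end{equation}
The following lemma bounds a Gram matrix from one-sided information on its entries. The first step of the proof is the classical logarithmic bound for triangular truncation \cite{KP70}.

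\begin{lemma}\label{l:matrix}
Let $\Lambda\in\NN$, and let $I\subset\NN$ be nonempty with $|I|\le2^\Lambda$. Let $\Gamma$ and $E$ be real matrices indexed by $I$, with $\Gamma$ symmetric and positive semidefinite. If $\Gamma_{ii}\le c$ for all $i$, and $\Gamma_{il}\le E_{il}+2^{l-i}$ whenever $i>l$, then
\[
\|\Gamma\|\le2c+4+4\Lambda\|E\|.
\]
\end{lemma}
\begin{proof}
Let $E^-$ be the strictly lower triangular part of $E$. Split $I$ into two consecutive parts of size at most $2^{\Lambda-1}$. Then $E^-$ is the sum of one submatrix of $E$ and a block diagonal matrix, whose blocks are the triangular parts belonging to the two halves. By induction on $\Lambda$, we get $\|E^-\|\le\Lambda\|E\|$.

Let $S$ be the symmetric matrix with $S_{ii}=c$ and $S_{il}=E_{il}+2^{l-i}$ for $i>l$. Then $\|S\|\le c+2+2\Lambda\|E\|$, and $S-\Gamma$ has nonnegative entries. For $y\in\RR^I$, let $|y|$ be the vector of absolute values. As $\Gamma$ is positive semidefinite,
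\[
|\scal{(S-\Gamma)y}y|\le\scal{(S-\Gamma)|y|}{|y|}\le\scal{S|y|}{|y|}\le\|S\|\,\|y\|^2.
\]
Hence $\|S-\Gamma\|\le\|S\|$, and so $\|\Gamma\|\le2\|S\|$.
\end{proof}

%=====================================================================
\section{Slow epochs}\label{s:slow}

We cut a DR sequence satisfying \eqref{e:norm} into epochs, each of which reduces the error by a fixed factor. The goal of this section is Theorem~\ref{t:count}, which says that few epochs are long.

Fix an integer $\Lambda\ge1$ and put
\begin{equation}\label{e:par}
W:=101\Lambda^2,\qquad M:=W^2,\qquad\tau_*:=10^{11}/\sigma^2.
\end{equation}
Let $s_1:=0$. Given $s_i$, let $\ell_i$ be the smallest integer $\ell\ge1$ that maximizes $\ell^M\dd_{s_i+\ell}$; it exists by Fact~\ref{f:phan}. Set
\[
t_i:=s_i+\ell_i,\qquad s_{i+1}:=s_i+2\ell_i,\qquad\tau_i:=\ell_i/M.
\]
The $i$th \emph{epoch} runs from $s_i$ to $s_{i+1}$. Its midpoint $t_i$ is an analogue of a P\'olya peak in function theory \cite{Edr65}. By maximality,
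\begin{equation}\label{e:poly}
\forall k>-\ell_i:\quad\dd_{t_i+k}\le(1+k/\ell_i)^{-M}\dd_{t_i}.
\end{equation}
In particular,
\begin{equation}\label{e:drop}
\dd_{s_{i+1}}\le2^{-M}\dd_{t_i}\le2^{-M}\dd_{s_i}.
\end{equation}

We first study epochs of nearly equal length. Fix a real number $\tau\ge\tau_*$ and let
\begin{equation}\label{e:I}
I:=\menge{i\in\{1,\dots,2^\Lambda\}}{\tau\le\tau_i<(1+1/W)\tau},
\end{equation}
which we may assume to be nonempty. For $i\in I$ we have $\ell_i>1$, hence $\dd_{t_i}>0$. Put
\[
\rho:=\ee^{-1/\tau},\qquad\theta:=1-\rho,\qquad h:=\lceil100\Lambda\tau\rceil.
\]
These numbers satisfy
\begin{equation}\label{e:h}
\tfrac1{2\tau}\le\theta\le\tfrac1\tau\le\tfrac14,\qquad h\theta\ge50\Lambda,\qquad\Lambda(h+1)\le W\tau.
\end{equation}

\begin{lemma}\label{l:peak}
Let $i\in I$. Then the following hold.
\begin{enumerate}
\item\label{l:p1} If $|k|\le W\tau$, then $t_i+k\ge s_i$ and $\dd_{t_i+k}\le\ee^2\rho^k\dd_{t_i}$.
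\item\label{l:p2} $\displaystyle\sum_{-\tau\le k\le41\tau}g_{t_i+k}\ge\frac{r\sigma\tau}{1000}\,\dd_{t_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t=t_i$ and $\ell=\ell_i$.

\ref{l:p1}: The number $y:=k/\ell$ satisfies $|y|\le1/W\le1/2$. So $t+k\ge s_i$, and
\[
-M\ln(1+y)\le-My+My^2\le-k/\tau_i+1\le-k/\tau+2,
\]
where the last step uses $|k|(1/\tau-1/\tau_i)\le W(1-\tau/\tau_i)\le1$. Now apply \eqref{e:poly}.

\ref{l:p2}: Let $n:=t-\lfloor\tau\rfloor$ and $k_0:=\lceil40\tau\rceil$. We have $\dd_n\le\ee^3\dd_t$ by \ref{l:p1}, and $\sum_{k>n}\dd_k^2\ge\frac\tau2\dd_t^2$ by monotonicity. Lemma~\ref{l:mass} gives
\[
\sum_{k\ge n}\|v_k\|\ge\frac{\tau\dd_t}{12\ee^3}\ge\frac{\tau\dd_t}{250}.
\]
Using Lemma~\ref{l:basic}\ref{l:b3}, \eqref{e:poly}, $\ell\le2M\tau$ and $M\ge10^4$, we bound the tail by
\[
\sum_{k>k_0}\|v_{t+k}\|\le\dd_t\int_{k_0}^\infty\Big(1+\frac y\ell\Big)^{-M}dy
\le3\tau\dd_t\Big(1+\frac{20}M\Big)^{1-M}\le\frac{\tau\dd_t}{500}.
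\]
Thus $\sum_{k=n}^{t+k_0}\|v_k\|\ge\tau\dd_t/500$. This sum has at most $42\tau$ terms. By Cauchy--Schwarz and Lemma~\ref{l:basic}\ref{l:b2}, we have $\sum_{k=n}^{t+k_0}\|w_k\|\le\sqrt{42\tau}\,\dd_n\le131\sqrt\tau\,\dd_t$. Lemma~\ref{l:basic}\ref{l:b4} and $\tau\ge\tau_*$ now yield
\[
\sum_{k=n}^{t+k_0}g_k\ge r\Big(\frac{\sigma\tau}{500}-131\sqrt\tau\Big)\dd_t\ge\frac{r\sigma\tau}{1000}\,\dd_t.\qedhere
\]
\end{proof}

Next we remove oscillations by repeated averaging. For $0\le j\le\Lambda$, let $G_j$ be the $j$-fold convolution of the uniform probability distribution on $\{-h,\dots,h\}$, with $G_0$ the unit mass at $0$. For a scalar or vector sequence $f=(f_k)$ and an integer $m$, define the family $f^{j,m}=(f^{j,m}_i)_{i\in I}$ by
\begin{equation}\label{e:avg}
f^{j,m}_i:=\frac1{\dd_{t_i}}\sum_kG_j(k-m)\,\rho^{-k}f_{t_i+k}.
\end{equation}
Call $(j,m)$ \emph{admissible} if $|m|\le(\Lambda-j)(h+1)$. By \eqref{e:h}, only indices with $|k|\le W\tau$ then occur in \eqref{e:avg}. If $j\ge1$, the same is true for $(j,m+1)$.

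We have $\gamma_k\le\frac12(\dd_k^2-\dd_{k+1}^2)\le\dd_k(\dd_k-\dd_{k+1})$, and $G_j\le1/(2h+1)$ for $j\ge1$. Hence Lemma~\ref{l:peak}\ref{l:p1} gives, for admissible $(j,m)$ with $j\ge1$,
\begin{equation}\label{e:gam}
0\le\gamma_i^{j,m}\le\frac{\ee^2}{2h}\sum_{|k|\le W\tau}(\dd_{t_i+k}-\dd_{t_i+k+1})\le\frac{4\dd_{s_i}}h.
\end{equation}

The key point is that the following bound does not depend on the size of $I$.

\begin{proposition}[almost orthogonality]\label{p:orth}
We have $\op{w^{\Lambda,0}}\le35/\tau$.
\end{proposition}
\begin{proof}
Let $\omega_k:=(a_k,u_k)\in X\times X$, and let $\beta_j$ be the maximum of $\op{\omega^{j,m}}$ over all $m$ for which $(j,m)$ is admissible. By Lemma~\ref{l:basic}\ref{l:b3} and Lemma~\ref{l:peak}\ref{l:p1}, we have $\|\omega_i^{j,m}\|\le\ee^2$ for admissible $(j,m)$. In particular, \eqref{e:op} gives
\begin{equation}\label{e:beta0}
\beta_0^2\le\ee^42^\Lambda.
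\end{equation}
We derive a recursion for $\beta_j$. Fix an admissible $(j,m)$ with $j\ge1$, and abbreviate $\hat f_i:=f_i^{j,m}$.

\emph{Step 1: the averages are approximately geometric.}
We have $f^{j,m}=\frac1{2h+1}\sum_{|k|\le h}f^{j-1,m+k}$. It follows that $\beta_j\le\beta_{j-1}$, and that the family
\[
\xi:=\rho\,(x^{j,m+1}-x^{j,m})=\frac\rho{2h+1}\big(x^{j-1,m+h+1}-x^{j-1,m-h}\big)
\]
satisfies
\begin{equation}\label{e:xi}
\op\xi\le\sqrt2\,\beta_{j-1}/h.
\end{equation}
The average \eqref{e:avg} of the shifted sequence $(x_{k+1})_k$ equals $\rho x^{j,m+1}=\rho(\hat a+\hat u)+\xi$. Hence \eqref{e:rel} gives
\begin{equation}\label{e:bv}
\hat b=b^\circ+\xi,\quad\hat v=v^\circ-\xi,\qquad\text{where}\quad
b^\circ:=\rho\hat a-\theta\hat u,\quad v^\circ:=\theta\hat a-\rho\hat u.
\end{equation}
Since $\rho^2+\theta^2\le1$, both $\op{b^\circ}$ and $\op{v^\circ}$ are at most $\beta_{j-1}$.

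\emph{Step 2: a positive definite form.}
For $i,l\in I$, define
\[
\Gamma_{il}:=\rho\big(\scal{\hat a_i}{\hat a_l}+\scal{\hat u_i}{\hat u_l}\big)
-\theta\big(\scal{\hat a_i}{\hat u_l}+\scal{\hat u_i}{\hat a_l}\big).
\]
This is the Gram matrix of $\hat\omega$ for a symmetric bilinear form on $X\times X$ whose eigenvalues are $\rho+\theta=1$ and $\rho-\theta\ge\frac12$. So $\Gamma$ is positive semidefinite, $\Gamma_{ii}\le\ee^4$, and $\op{\hat\omega}^2\le2\|\Gamma\|$. Because $\rho^2-\theta^2=\rho-\theta$, expansion gives
\[
\scal{v_i^\circ}{b_l^\circ}+(\rho-\theta)\scal{\hat u_i}{\hat a_l}=\theta\,\Gamma_{il}.
\]
Together with \eqref{e:bv}, this yields
\begin{equation}\label{e:key}
\theta\,\Gamma_{il}=\scal{\hat v_i}{\hat b_l}+(\rho-\theta)\scal{\hat u_i}{\hat a_l}+\theta E_{il},
\end{equation}
where $\theta E_{il}:=\scal{\xi_i}{b_l^\circ}+\scal{\xi_i}{\xi_l}-\scal{v_i^\circ}{\xi_l}$. By \eqref{e:op}, \eqref{e:xi} and \eqref{e:h},
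\begin{equation}\label{e:E}
\|E\|\le\frac{3\beta_{j-1}^2}{h\theta}\le\frac{3\beta_{j-1}^2}{50\Lambda}.
\end{equation}

\emph{Step 3: convexity.}
As $0\le\rho-\theta\le1$, Lemma~\ref{l:basic}\ref{l:b1} gives
\[
\forall k,k'\in\NN:\quad\scal{v_k}{b_{k'}}+(\rho-\theta)\scal{u_k}{a_{k'}}\le\gamma_k.
\]
The weights $G_j(k-m)\rho^{-k}$ are nonnegative, and their sum is at most $\ee^W$. For $i>l$, we therefore obtain from \eqref{e:gam} and \eqref{e:drop} that
\[
\scal{\hat v_i}{\hat b_l}+(\rho-\theta)\scal{\hat u_i}{\hat a_l}
\le\frac{\ee^W\hat\gamma_i}{\dd_{t_l}}
\le\frac{4\ee^W}h\,2^{-M(i-l)}\le\theta\,2^{l-i}.
\]
The last step uses $h\theta\ge4$ and $\ee^W\le2^{M-1}$. By \eqref{e:key}, $\Gamma_{il}\le E_{il}+2^{l-i}$ for $i>l$.

\emph{Step 4: the recursion.}
Apply Lemma~\ref{l:matrix} and \eqref{e:E}, and maximize over $m$. This gives
\[
\beta_j^2\le4\ee^4+8+\tfrac{24}{50}\beta_{j-1}^2\le230+\tfrac12\beta_{j-1}^2.
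\]
With \eqref{e:beta0}, we get $\beta_j^2\le460+55\cdot2^{\Lambda-j}$ for $0\le j\le\Lambda$. Hence $\beta_\Lambda\le\beta_{\Lambda-1}\le24$.

Finally, take $(j,m)=(\Lambda,0)$. By \eqref{e:bv}, $\hat w=\hat u+\hat v=\theta(\hat a+\hat u)-\xi$. So $\op{\hat w}\le24\sqrt2\,(\theta+1/h)\le35/\tau$.
\end{proof}

\begin{theorem}\label{t:count}
For every $\tau\ge\tau_*$, the number of indices $i\in\{1,\dots,2^\Lambda\}$ with $\tau_i\ge\tau$ is at most $CW^3\kappa^2/(\sigma\tau)^2$.
\end{theorem}
\begin{proof}
We first bound the size of the set $I$ in \eqref{e:I}. By Lemma~\ref{l:basic}\ref{l:b2},
\[
g_i^{\Lambda,0}=\gamma_i^{\Lambda,0}-\scal{w_i^{\Lambda,0}}z.
\]
From \eqref{e:gam}, \eqref{e:drop} and $\dd_0\le2R$, we get $0\le\gamma_i^{\Lambda,0}\le2^{4-i}R/h$. So the vector $(\gamma_i^{\Lambda,0})_{i\in I}$ has Euclidean norm at most $R/\tau$. Proposition~\ref{p:orth}, \eqref{e:op} and $\|z\|\le R$ then give
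\begin{equation}\label{e:bessel}
\sum_{i\in I}\big(g_i^{\Lambda,0}\big)^2\le(36R/\tau)^2.
\end{equation}

To bound each term from below, note that $G_j$ is even and nonincreasing in $|k|$. This follows by induction from
\[
G_j(k)-G_j(k+1)=\frac{G_{j-1}(k-h)-G_{j-1}(k+h+1)}{2h+1}.
\]
Let $|k|\le h/2$. Since $G_\Lambda\le1/(2h+1)$, the points $k'$ with $|k'|\ge|k|$ carry at least half of the mass of $G_\Lambda$. The support of $G_\Lambda$ has $2\Lambda h+1\le2W\tau$ points, so $G_\Lambda(k)\ge1/(4W\tau)$. Now use $41\tau\le h/2$, the bound $\rho^{-k}\ge1/\ee$ for $k\ge-\tau$, the nonnegativity of $(g_k)$, and Lemma~\ref{l:peak}\ref{l:p2}. We obtain
\[
g_i^{\Lambda,0}\ge\frac{r\sigma}{4000\,\ee\,W}.
\]
Comparison with \eqref{e:bessel} gives $|I|\le CW^2\kappa^2/(\sigma\tau)^2$.

Apply this bound with $\tau$ replaced by $(1+1/W)^j\tau$ for each $j\in\NN$, and add the results. The theorem follows from $\sum_{j\ge0}(1+1/W)^{-2j}\le2W$.
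\end{proof}

%=====================================================================
\section{Main results}\label{s:M}

We prove in turn the bound for DR, the lower bound for all methods, and the matching upper bound.

\subsection{DR for two convex sets}

\begin{theorem}[main result 1]\label{t:m1}
There is an absolute constant $C$ with the following property. Assume \eqref{e:S} or \eqref{e:Srel}, and let $\ox$ be the limit of the DR sequence starting at $x_0$. Then $P_A\ox\in A\cap B$ and, for every $L\ge2$,
\[
\|P_Ax_n-P_A\ox\|\le\|x_n-\ox\|\le\ee^{-L}\|x_0-\ox\|
\]
whenever
\begin{equation}\label{e:m1}
n\ge C\Big(\frac L{\sigma^2}+\frac\kappa\sigma\sqrt L\,(\ln L)^5\Big).
\end{equation}
Under \eqref{e:S}, we moreover have $\sigma=1$, \ $\ox\in A\cap B$, and $\|x_0-\ox\|\le2d_{A\cap B}(x_0)$.
\end{theorem}
\begin{proof}
The statements about $\ox$ follow from Fact~\ref{f:phan} and \eqref{e:fejer}. For the estimate, we may assume \eqref{e:norm}. Take $\Lambda:=\lceil\log_2L\rceil$ in \eqref{e:par}, and let $K:=\lceil L/(M\ln2)\rceil$. Then $K\le2^\Lambda$. Since $M\le C(\ln L)^4\le CL$, we also have $MK\le CL$. By \eqref{e:drop},
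\[
\forall n\ge s_{K+1}:\quad\dd_n\le2^{-MK}\dd_0\le\ee^{-L}\dd_0.
\]
It remains to estimate $s_{K+1}=2M\sum_{i=1}^K\tau_i$. Theorem~\ref{t:count} gives
\[
\sum_{i=1}^K\tau_i\le K\tau_*+\int_0^\infty\min\Big\{K,\frac{CW^3\kappa^2}{\sigma^2\tau^2}\Big\}\,d\tau
\le K\tau_*+C\,\frac\kappa\sigma\,W^{3/2}\sqrt K.
\]
Because $M\sqrt K=W\sqrt{MK}\le CW\sqrt L$, it follows that
\[
s_{K+1}\le C\Big(\frac L{\sigma^2}+\frac\kappa\sigma\,W^{5/2}\sqrt L\Big).
\]
Finally, $W^{5/2}\le C(\ln L)^5$.
\end{proof}

\subsection{A lower bound for all projection methods}

\begin{theorem}[main result 2]\label{t:m2}
Let $n$ be an integer with $1\le n\le\kappa^2/32$. Let $X=\RR^D\times\RR^D$ with $D:=4n+2$, let $A=\RR^D\times\{0\}$, and let $x_0=0$. For every projection method that evaluates $P_B$ at most $n$ times, there is a polyhedron $B$ such that \eqref{e:S} holds and the returned point $y$ satisfies
\[
d_{A\cap B}(y)\ge\frac1{\sqrt2}\exp\Big(-\frac{32n^2}{\kappa^2}\Big)\,d_{A\cap B}(x_0)>0.
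\]
This remains true if the method knows $A$ in advance.
\end{theorem}
\begin{proof}
Put $\lambda:=32n/\kappa^2\in(0,1]$, \ $\rho:=\ee^{-\lambda}$ and $r:=\sqrt\lambda/2$.

\emph{Step 1: the polyhedra.}
Let $f_1,\dots,f_{2n}$ be orthonormal in $\RR^D$. For $x=(x',x'')\in X$, write $x_i':=\scal{x'}{f_i}$ and $x_i'':=\scal{x''}{f_i}$. Define affine functions by
\[
\psi_1(x):=-1,\qquad\psi_{i+1}(x):=\rho\big(\psi_i(x)+2x_i''\big),\qquad
\varphi_i(x):=x_i'+x_i''+\psi_i(x).
\]
Let $B_k:=\menge{x\in X}{\varphi_1(x)\ge0,\dots,\varphi_k(x)\ge0}$ and $B:=B_{2n}$. The set $B_k$ depends only on $f_1,\dots,f_k$. We have
\begin{equation}\label{e:grad}
\nabla\varphi_i=\Big(f_i,\ f_i+2\sum_{l<i}\rho^{i-l}f_l\Big),\qquad
\|\nabla\varphi_i\|^2\le2+\frac4{\ee^{2\lambda}-1}\le\frac4\lambda=\frac1{r^2},
\end{equation}
and
\begin{equation}\label{e:AB}
A\cap B=\menge{(x',0)}{x_i'\ge\rho^{i-1}\text{ for }1\le i\le2n}.
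\end{equation}
The point $z:=(2\sum_if_i,0)\in A$ satisfies $\varphi_i(z)\ge1$ for all $i$. Hence $\ball_r(z)\subseteq B$. Also $\|z\|=2\sqrt{2n}=\kappa r$, so \eqref{e:S} holds.

\emph{Step 2: a projection reveals at most one new inequality.}
We claim that
\begin{equation}\label{e:chain}
x_i'=x_i''=0\ \text{ for all }i\ge k\qquad\Longrightarrow\qquad P_Bx=P_{B_k}x.
\end{equation}
Indeed, $p:=P_{B_k}x$ has the form $x+\sum_{i\le k}\mu_i\nabla\varphi_i$. By \eqref{e:grad}, we get $p_k'=p_k''=\mu_k$, and $p_i'=p_i''=0$ for $i>k$. Thus $\psi_{k+1}(p)=\rho\varphi_k(p)$, and
\[
\forall i>k:\quad\varphi_i(p)=\psi_i(p)=\rho^{i-k}\varphi_k(p)\ge0.
\]
So $p\in B\subseteq B_k$, which proves \eqref{e:chain}.

\emph{Step 3: choice of the vectors $f_i$.}
We may assume that the method evaluates $P_B$ exactly $n$ times, at $y_1,\dots,y_n$. Once $y_k$ has been determined, choose a unit vector $f_k$ orthogonal to $f_1,\dots,f_{k-1}$ and to both components of each of $y_1,\dots,y_k$. Give $P_{B_k}y_k$ as the answer. Once the output $y$ has been determined, choose the remaining orthonormal vectors $f_{n+1},\dots,f_{2n}$ orthogonal to both components of each of $y_1,\dots,y_n,y$. This is possible since $D=2n+2(n+1)$.

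By \eqref{e:chain}, every answer equals $P_By_k$ for the final set $B$. So the method, when run on $B$, does return $y$. The first component of $y$ is orthogonal to $f_i$ for $i>n$, and \eqref{e:AB} gives
\[
d^2_{A\cap B}(y)\ge\sum_{i=n+1}^{2n}\rho^{2(i-1)}
\ge\frac{\rho^{2n}}2\sum_{i=1}^{2n}\rho^{2(i-1)}=\frac{\rho^{2n}}2\,d^2_{A\cap B}(0).\qedhere
\]
\end{proof}

\subsection{A method with the optimal rate}

Given $n\ge1$, the method has two stages. In the first stage, it performs $n$ steps of DR from $x_0$ and sets
\begin{equation}\label{e:stage1}
p_0:=\frac1n\sum_{k=0}^{n-1}P_Ax_k,\qquad q_0:=\frac1n\sum_{k=0}^{n-1}P_BR_Ax_k,\qquad
\eta_0:=\|p_0-q_0\|,\qquad m_0:=0.
\end{equation}
In the second stage, it computes for $k=1,\dots,n$
\begin{equation}\label{e:stage2}
\begin{aligned}
&y_k:=p_{k-1}+\eta_{k-1}m_{k-1},\qquad q_k:=P_By_k,\qquad p_k:=P_Aq_k,\\
&m_k:=(p_k-p_{k-1})/\eta_{k-1},\qquad\eta_k:=\min\{\eta_{k-1},\|p_k-q_k\|\}.
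\end{aligned}
\end{equation}
It stops early if $\eta_k=0$ for some $k\geq0$, and it returns a point $p_k$ for which $\|p_k-q_k\|$ is smallest. Note that $y_{k+1}=p_k+\frac{\eta_k}{\eta_{k-1}}(p_k-p_{k-1})$. So the second stage is alternating projections with full momentum, except that the velocity shrinks in proportion to the best residual found so far.

\begin{theorem}[main result 3]\label{t:m3}
Assume \eqref{e:S}, and let $n\ge8\kappa$. The method \eqref{e:stage1}--\eqref{e:stage2} evaluates each projector at most $2n$ times and returns a point $y\in A$ with
\[
d_{A\cap B}(y)\le\exp\Big(-\frac{n^2}{72\kappa^2+8n}\Big)\,d_{A\cap B}(x_0).
\]
\end{theorem}
\begin{proof}
If some $\eta_k$ vanishes, then $y\in A\cap B$. So assume $\eta_n>0$. We have $p_0\in A$, $q_0\in B$ and $p_0-q_0=(x_0-x_n)/n$. Hence \eqref{e:fejer} gives
\begin{equation}\label{e:start}
\|p_0-z\|\le R\qquad\text{and}\qquad n\eta_0\le2d_{A\cap B}(x_0)\le2R.
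\end{equation}
Put $c_k:=q_k-p_k$ and $L_k:=\ln(\eta_0/\eta_k)$. For $k\ge1$, put $\nu_k:=y_k-q_k$ and $\Delta_k:=\|\nu_k+c_{k-1}\|/\eta_{k-1}$. For $k\ge1$, the vector $c_k$ is normal to $A$ at $p_k$, the vector $\nu_k$ is normal to $B$ at $q_k$, and
\begin{equation}\label{e:imp}
\nu_k+c_k=y_k-p_k=\eta_{k-1}(m_{k-1}-m_k).
\end{equation}

\emph{Step 1: $\|m_k\|^2$ is controlled by the progress $L_k$.}
Adding $\scal{c_k}{p_{k-1}-p_k}\le0$ and $\scal{\nu_k}{q_{k-1}-q_k}\le0$, we get
\[
\scal{y_k-p_k}{p_{k-1}-p_k}+\scal{\nu_k}{c_{k-1}-c_k}\le0.
\]
Twice the first term equals $\|\nu_k+c_k\|^2+\|p_k-p_{k-1}\|^2-\|y_k-p_{k-1}\|^2$. So the inequality can be written as
\[
\|p_k-p_{k-1}\|^2+\|c_k\|^2+\|\nu_k+c_{k-1}\|^2\le\|y_k-p_{k-1}\|^2+\|c_{k-1}\|^2.
\]
Let $H_k:=\|m_k\|^2+\|c_k\|^2/\eta_k^2$, so that $H_0=1$. Dividing by $\eta_{k-1}^2$ gives
\begin{equation}\label{e:energy}
\|m_k\|^2+\|c_k\|^2/\eta_{k-1}^2+\Delta_k^2\le H_{k-1}.
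\end{equation}
Either $\eta_k=\eta_{k-1}$ or $\eta_k=\|c_k\|$. In both cases,
\[
\frac{\|c_k\|^2}{\eta_k^2}-\frac{\|c_k\|^2}{\eta_{k-1}^2}=1-\frac{\eta_k^2}{\eta_{k-1}^2}\le2(L_k-L_{k-1}).
\]
By induction, $H_k+\sum_{j=1}^k\Delta_j^2\le1+2L_k$. Since $\|c_n\|\ge\eta_n$, this implies
\begin{equation}\label{e:up}
\|m_n\|^2+\sum_{k=1}^n\Delta_k^2\le2L_n.
\end{equation}
By \eqref{e:energy}, both $\|m_{k-1}\|^2$ and $\|m_k\|^2$ are at most $H_{k-1}\le1+2L_{k-1}$. Also $\eta_{k-1}=\eta_0\ee^{-L_{k-1}}$. Therefore
\begin{equation}\label{e:small}
\|p_k-p_{k-1}\|=\eta_{k-1}\|m_k\|\le\eta_0
\qquad\text{and}\qquad
\tfrac14\eta_{k-1}\|m_{k-1}+m_k\|^2\le2\eta_0.
\end{equation}
With \eqref{e:start}, we conclude that $\|p_k-z\|\le3R$ for $0\le k\le n$.

\emph{Step 2: $m_k$ is pushed towards $z$.}
By \eqref{e:S}, we have $\scal{\nu_k}{q_k-z}\ge r\|\nu_k\|$ and $\scal{c_k}{p_k-z}\ge0$. Adding these gives
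\[
r\|\nu_k\|\le\scal{\nu_k+c_k}{p_k-z}+\scal{\nu_k}{c_k}
\le\scal{\nu_k+c_k}{p_k-z}+\tfrac14\|\nu_k+c_k\|^2.
\]
Moreover, $\|\nu_k\|\ge\|c_{k-1}\|-\eta_{k-1}\Delta_k\ge\eta_{k-1}(1-\Delta_k)$. Divide by $\eta_{k-1}$, and use \eqref{e:imp} and $p_k=p_{k-1}+\eta_{k-1}m_k$. We obtain
\[
r(1-\Delta_k)\le\scal{m_{k-1}}{p_{k-1}-z}-\scal{m_k}{p_k-z}+\tfrac14\eta_{k-1}\|m_{k-1}+m_k\|^2.
\]
Sum over $k=1,\dots,n$ and divide by $r$. By \eqref{e:small}, \eqref{e:start}, Cauchy--Schwarz and \eqref{e:up},
\[
n-4\kappa\le3\kappa\|m_n\|+\sum_{k=1}^n\Delta_k\le\sqrt{2L_n(9\kappa^2+n)}.
\]
As $n\ge8\kappa$, it follows that $L_n\ge n^2/(72\kappa^2+8n)$. Finally, Fact~\ref{f:eb} and \eqref{e:start} give
\[
d_{A\cap B}(y)\le3\kappa\eta_n=3\kappa\eta_0\ee^{-L_n}
\le\frac{6\kappa}n\,\ee^{-L_n}d_{A\cap B}(x_0)\le\ee^{-L_n}d_{A\cap B}(x_0).\qedhere
\]
\end{proof}

\begin{corollary}[complexity under Slater's condition]\label{c:m4}
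Let $\kappa\ge8$ and $0<\ve\le\ee^{-2}$. Then
\[
\tfrac1{32}\min\big\{\kappa\sqrt{\ln(1/\ve)},\kappa^2\big\}
\le N(\kappa,\ve)\le
20\min\big\{\kappa\sqrt{\ln(1/\ve)},\kappa^2\big\}.
\]
If in addition $\ve\ge\exp(-\kappa^2)$, then every DR sequence satisfying \eqref{e:S} has $d_{A\cap B}(x_n)\le\ve\,d_{A\cap B}(x_0)$ for all $n\ge C\,(\ln\ln(1/\ve))^5\,N(\kappa,\ve)$.
\end{corollary}
\begin{proof}
Let $L:=\ln(1/\ve)$ and $N:=N(\kappa,\ve)$. If $N\le\kappa^2/32$, then Theorem~\ref{t:m2} gives $32N^2/\kappa^2\ge L-\frac12\ln2\ge L/2$, so $N\ge\kappa\sqrt L/8$. This proves the lower bound.

By Fact~\ref{f:perc}, $N\le2\kappa^2$. Let $n:=\lceil9\kappa\sqrt L\rceil\le10\kappa\sqrt L$. If $n>\kappa^2$, then $N\le2n$. If $n\le\kappa^2$, then $n^2/(72\kappa^2+8n)\ge L$, and Theorem~\ref{t:m3} again gives $N\le2n$. This proves the upper bound.

If $L\le\kappa^2$, then $L\le\kappa\sqrt L\le32N$. The last claim thus follows from Theorem~\ref{t:m1}, applied with $L+\ln2$ in place of $L$.
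\end{proof}

%=====================================================================
\section{Remarks and examples}\label{s:rem}

\begin{example}[semidefinite feasibility]
Let $X$ be a space of symmetric matrices with the Frobenius norm, let $A$ be an affine subspace, and let $B$ be the positive semidefinite cone. If $Z\in A$ is positive definite, then \eqref{e:S} holds with $r=\lambda_{\min}(Z)$ and $\kappa=\|x_0-Z\|/\lambda_{\min}(Z)$. The bounds of Theorems~\ref{t:m1} and~\ref{t:m3} then count eigenvalue decompositions. Since neither method uses $Z$, they hold with the best choice of $Z$.
\end{example}

\begin{example}[several sets]
Let $C_1,\dots,C_m$ be closed convex sets containing $\ball_r(z)$. In $X^m$, let $A$ be the diagonal, let $B=C_1\times\dots\times C_m$, and start at $(x_0,\dots,x_0)$. Then \eqref{e:S} holds with $\kappa=\sqrt m\,\|x_0-z\|/r$. Hence Theorem~\ref{t:m1} applies to Spingarn's method \cite{Spi85}, which is DR for this pair of sets.
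\end{example}

\begin{remark}[the two terms in \eqref{e:m1}]
For two lines in the plane that meet at an angle with sine $\sigma$, DR satisfies $\|x_n-\ox\|=(1-\sigma^2)^{n/2}\|x_0-\ox\|$; see \cite{BBNPW14}. Here \eqref{e:Srel} holds with arbitrarily large $r$, so the term $L/\sigma^2$ has the correct order for $\sigma^2\le1/2$. By Theorem~\ref{t:m2}, the factor $\kappa\sqrt L$ in the second term cannot be improved when $\sigma=1$ and $L\le\kappa^2$. Thus the angle between the affine hulls contributes a cost proportional to $\ln(1/\ve)$, while the thinness of the sets within their hulls contributes essentially its square root.
\end{remark}

\begin{remark}[what is not settled]
We have not tried to optimize the constant or the exponent $5$ in Theorem~\ref{t:m1}, and it remains open whether DR itself needs only $O(L+\kappa\sqrt L)$ steps under \eqref{e:S}. Theorem~\ref{t:m2} concerns deterministic methods and uses a dimension proportional to $n$. It does not exclude faster convergence in a fixed small dimension, or with more access to $B$ than its projector, as in the smooth perceptron method for explicitly given linear inequalities \cite{SP12}.
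\end{remark}

%=====================================================================
\end{document}
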